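# Exact criteria for the steady-state moments of linear systems with renewal transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-triggered stochastic hybrid systems (TTSHS) combine linear dynamics with random resets at the epochs of a renewal process. Soltani and Singh derived formulas for their first two steady-state moments and gave a spectral-radius test for the existence of the mean. We show that this test is neither necessary nor sufficient, and we replace it by exact criteria. The intervals between events are assumed to have a density and a finite mean.

For time-invariant dynamics, the mean has a steady state that withstands vanishing perturbations if and only if a tail condition holds and an explicit transfer matrix is bounded in the right half-plane. This is proved outside an exceptional class of unstable flows, which is empty for heavy-tailed and for bounded intervals. The clause on perturbations matters only for heavy-tailed intervals combined with a nontrivial Jordan block on the imaginary axis.

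For every even order $p$, and every order when the state is nonnegative, we also allow timer-dependent coefficients, several modes and diffusion. Nondegenerate systems obey a dichotomy. If the one-cycle moments are integrable and one matrix has spectral radius below one, the time averages of all moments up to order $p$ converge to explicit limits. Otherwise the time average of the $p$th absolute moment diverges from every initial state. In the first case the moments themselves converge exactly when one more tail condition holds, and this condition is automatic in the time-invariant model. We apply the results to gene expression in dividing cells.

## 1. Introduction

A TTSHS follows a linear differential equation and is reset at the epochs of a renewal process. Such models describe control loops with random transmission times, and gene products that are split at cell division. A basic question is whether their moments settle as time goes to infinity.

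Soltani and Singh [1] studied this question for a flow matrix $A$, a mean reset matrix $J$ and intervals $\tau_s$ with a general density. Their Theorem 3.1 states that the steady-state mean exists if and only if $\langle e^{A\tau_s}\rangle$ exists and $J\langle e^{A\tau_s}\rangle$ has spectral radius below one. Their Theorems 3.4 and 5.1 are the second-order and timer-dependent counterparts. The proofs take a limit in the event index, whereas the steady state is a limit in time. These limits differ, and the test fails in both directions even for Poisson events and Hurwitz $A$ (Section 3.1).

The closest other work is as follows. Antunes, Hespanha and Silvestre [2, 3] introduced Volterra equations for the moments. For homogeneous systems they obtained mean-square stability criteria in spectral-radius and Nyquist form, and moment Lyapunov exponents. Ogura and Martin [4, 5] characterized exponential $p$th mean stability for bounded intervals, when $p$ is even or the system is positive. Assefa, Keller-Ressel and Palmowski [6] derived the renewal equation for the finite-time moments of polynomial processes with affine resets. In discrete time, spectral conditions for second moments are classical [7]. Tai [8] proved necessity for Markov-switching recursions, assuming a negative Lyapunov exponent and an excitation condition.

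We consider forced systems in continuous time, and derive the required tail conditions from the behavior of the moments. The results are these:

- An exact criterion for a robust steady-state mean of a non-exceptional time-invariant system (Theorem 3.1). It covers every $A$ and $J$ when the intervals are heavy-tailed. Theorem 5.1 is a timer-dependent version, under integrability and rank assumptions.
- An exact criterion at every even order, and at every order for nonnegative states, for nondegenerate systems (Theorem 3.3). Boundedness of one moment from one initial state forces all moments up to that order to converge from all initial states.
- The corresponding criterion for timer-dependent systems with diffusion and several modes (Theorem 5.2). Diffusion and multiple modes were proposed as future work in [1].
- Sharp conditions on cell-cycle times for the moments of a gene product (Sections 4 and 5.2).

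Several tools are borrowed. The renewal equations are those of [2, 3, 6]. The use of Wiener's lemma in renewal theory goes back at least to Karlin [9], and removing characteristic roots by division is standard [10]. Our nondegeneracy condition is modeled on the irreducibility condition of Bougerol and Picard [11]. The necessity proof at higher orders starts from Krylov–Bogolyubov averaging.

*Notation.* Angle brackets denote expectation, and $\overline{\langle\cdot\rangle}$ is its limit as $t\to\infty$. We write $\rho$ for spectral radius, $*$ for convolution on $[0,\infty)$, and $\tilde\phi(z)=\int_0^\infty e^{-zt}\phi(t)\,dt$. The symbol $\asymp$ means equality up to constant factors. Theorem numbers of [1] refer to the 2018 arXiv version.

## 2. Time-invariant TTSHS

The state takes values in a closed set $E\subseteq\mathbb R^n$. We assume that $mE\subseteq E$ for all positive integers $m$, and that no nonzero polynomial vanishes on $E$. Examples are $\mathbb R^n$ and $\mathbb R^n_+$. Between events,

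$$
\frac{dx}{dt}=\hat a+Ax, \tag{2.1}
$$

so the flow is $x\mapsto e^{At}x+b(t)$, where $b(t)=\int_0^te^{Al}\hat a\,dl$.

Events occur at times $t_1<t_2<\cdots$, and $t_0=0$. The intervals $\tau_s=t_s-t_{s-1}$ are iid with density $f$, survival function $S$ and mean $\bar\tau<\infty$. The timer measures the time since the last event and starts at zero. Inside an expectation, $\tau$ has the steady-state timer density $S/\bar\tau$.

At an event, the new state $x^+$ is drawn from a law that depends only on the old state $x^-$, with

$$
\langle x^+\mid x^-\rangle=Jx^-+\hat r. \tag{2.2}
$$

When moments of order $p$ are discussed, we assume that $\langle|x^+|^p\mid x^-\rangle\le C(1+|x^-|^p)$. We also assume that the reset operator

$$
Rq(x)=\langle q(x^+)\mid x^-=x\rangle
$$

maps polynomials of degree $j\le p$ to polynomials of degree at most $j$. For $p=2$ this includes the reset noise of [1], whose covariance is $Qxx^\top Q^\top$ plus terms of lower degree.

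## 3. Statistical analysis of time-invariant TTSHS

### 3.1. Mean of the state

We say that a *steady-state mean exists* if $\langle x(t)\rangle$ converges to a limit that does not depend on $x(0)$. The mean equals that of the noise-free system with resets $x\mapsto Jx+\hat r$. We call the steady state *robust* if the limit is unchanged when, in that system, an event at time $t$ adds $\hat r+\eta(t)$ in place of $\hat r$, for every continuous $\eta$ tending to zero.

Let $\alpha$ be the largest real part of an eigenvalue of $A$, and let

$$
\kappa=\sup\{\theta\ge0:\langle e^{\theta\tau_s}\rangle<\infty\}.
$$

The timing is *heavy-tailed* if $\kappa=0$. Put

$$
G(t)=S(t)e^{At},\qquad K(t)=f(t)Je^{At},\qquad H(z)=\tilde G(z)\big(I-\tilde K(z)\big)^{-1}. \tag{3.1}
$$

The matrix $H$ is meromorphic on $\operatorname{Re}z>\alpha-\kappa$.

Call the system *exceptional* if $\alpha=\kappa>0$, or if $\alpha>\kappa$ and $\tilde f$ continues meromorphically to $\operatorname{Re}z>-\alpha$. No system is exceptional if $\alpha\le0$ or $\kappa=\infty$.

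No heavy-tailed system is exceptional either. A continuation of $\tilde f$ would be bounded on the positive axis, hence holomorphic at $0$. But by Landau's theorem, the transform of a nonnegative function is singular at its abscissa of convergence [12, Ch. II, §5].

**Theorem 3.1.** *A non-exceptional system (2.1)–(2.2) has a robust steady-state mean if and only if*

*(i) $\big\langle\|e^{A\tau}\|+|b(\tau)|\big\rangle<\infty$, and*

*(ii) $H$ is bounded on $\operatorname{Re}z>0$.*

*In that case, with $H(0)=\lim_{z\downarrow0}H(z)$,*

$$
\overline{\langle x\rangle}=\langle b(\tau)\rangle+\frac1{\bar\tau}H(0)\big(J\langle b(\tau_s)\rangle+\hat r\big). \tag{3.2}
$$

*The following also hold for non-exceptional systems.*

*(a) Every steady-state mean is robust, unless $\alpha=\kappa=0$ and $\langle\|e^{A\tau}\|\rangle=\infty$.*

*(b) Suppose that (i) holds, and that $\alpha\le0$ or $I-J$ is invertible. Then (ii) is equivalent to*

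$$
\det\big(I-\tilde K(z)\big)\ne0\quad\text{whenever }\operatorname{Re}z\ge0. \tag{3.3}
$$

*(c) If $\alpha>\kappa$, then $\langle x(t)\rangle$ is unbounded for some initial state, whatever $J$ is.*

The proof is in Appendix B. If $I-J\langle e^{A\tau_s}\rangle$ is invertible, (3.2) is the formula of [1]. The case excluded in (a) requires a nontrivial Jordan block on the imaginary axis.

**Corollary 3.2.** *Suppose that $e^{At}$ is bounded on $[0,\infty)$. A steady-state mean exists if and only if (3.3) holds and either $\hat a\in\operatorname{range}A$ or $\langle\tau_s^2\rangle<\infty$.*

To compare with [1], take exponential intervals of mean one. Then

$$
\frac{d\langle x\rangle}{dt}=(A+J-I)\langle x\rangle+\hat a+\hat r .
$$

- For $A=-1$ and $J=-3$, we have $\rho(J\langle e^{A\tau_s}\rangle)=3/2$. The mean nevertheless converges, since $A+J-1=-5$.
- For $A=\begin{pmatrix}-1&4\\-4&-1\end{pmatrix}$ and $J=3I$, the spectral radius is $3/\sqrt{20}<1$. The mean diverges from all initial states but one, since $A+J-I$ has eigenvalues $1\pm4\mathrm i$.

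The exclusion in (a) is needed. Take

$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad x^+=0,\qquad \hat a=0. \tag{3.4}
$$

Then $\langle x(t)\rangle=S(t)e^{At}x(0)\to0$, but (i) fails when $\langle\tau_s^2\rangle=\infty$.

### 3.2. Moments of higher order

Call an integer $p\ge1$ *admissible* if some homogeneous polynomial $V$ of degree $p$ satisfies $V(x)\ge|x|^p$ on $E$. Every even $p$ is admissible. If $E\subseteq\mathbb R^n_+$, every $p$ is admissible, with $V=(\sum_ix_i)^p$.

Let $\mathcal P$ be the space of polynomials of degree at most $p$, and put $F_tq(x)=q(e^{At}x+b(t))$. For $q$ homogeneous of degree $p$, let $R_pq$ be the degree-$p$ part of $Rq$, and define

$$
L_pq(x)=\big\langle(R_pq)(e^{A\tau_s}x)\big\rangle .
$$

The system is *nondegenerate* if one of the following holds.

**(N)** There is no initial state and no nonzero $q\in\mathcal P$, nonnegative on $E$, such that $q(x(t_s^+))=0$ almost surely for all $s\ge0$.

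**(N′)** $E=\mathbb R^n$, the resets are iid random affine maps independent of the timing, and from no initial state do all the $x(t_s^+)$ lie almost surely in one fixed affine hyperplane.

Finally, put

$$
\bar A=\begin{pmatrix}A&\hat a\\0&0\end{pmatrix},\qquad \beta=\max(\alpha,0).
$$

Let $\bar d$ be the size of the largest Jordan block of $\bar A$ whose eigenvalue has real part $\beta$. The tail condition of order $p$ is

$$
\big\langle\tau_s^{\,p(\bar d-1)}e^{p\beta\tau_s}\big\rangle<\infty\ \text{ if }\beta>0,
\qquad
\big\langle\tau_s^{\,p(\bar d-1)+1}\big\rangle<\infty\ \text{ if }\beta=0. \tag{3.5}
$$

**Theorem 3.3.** *Let $p$ be admissible and the system nondegenerate. The following are equivalent.*

1. *All moments of order at most $p$ converge, to limits independent of the initial state.*
2. *From at least one initial state, $\liminf_{t\to\infty}t^{-1}\int_0^t\langle|x(l)|^p\rangle\,dl<\infty$.*
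3. *Condition (3.5) holds and $\rho(L_p)<1$.*

*The implication $3\Rightarrow1$ does not need nondegeneracy. Under 3,*

$$
\overline{\langle q(x)\rangle}=\pi\big(\langle F_\tau\rangle q\big),\qquad q\in\mathcal P, \tag{3.6}
$$

*where $\pi$ is the unique linear functional on $\mathcal P$ with $\pi(1)=1$ and $\pi\langle F_{\tau_s}\rangle R=\pi$.*

The proof is in Appendix C. Only the top degree has to be tested. The equations for $\pi$ are block triangular and can be solved one degree at a time.

For $p=2$ and the resets of [1], $L_2$ is the restriction to symmetric matrices of

$$
\mathcal TX=\big\langle e^{A^\top\tau_s}(J^\top XJ+Q^\top XQ)e^{A\tau_s}\big\rangle .
$$

Since $\|\mathcal T^sX\|\le\|X\|\operatorname{tr}\mathcal T^sI$, the two maps have the same spectral radius. Thus $\rho(L_2)<1$ is the eigenvalue condition of [1, Theorem 3.4], and (3.5) is the condition missing there.

Nondegeneracy cannot be dropped. In (3.4), the second moments tend to zero whenever $\langle\tau_s^2\rangle<\infty$, while (3.5) asks for $\langle\tau_s^3\rangle<\infty$.

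**Remark 1.** For odd $p$ on $\mathbb R^n$, apply Theorem 3.1 to the vector of monomials of degrees $1,\dots,p$, provided the lifted system is non-exceptional. This vector obeys equations of the form (2.1)–(2.2). Its initial values affinely span the lifted space, which is the only property of the state space used in Appendix B.

## 4. Moments of gene expression

As in [1], let a gene product obey $dx/dt=k_x-\gamma_xx$ on $E=[0,\infty)$, with $k_x>0$ and $\gamma_x\ge0$. At division, $x^+$ has mean $x^-/2$ and variance $\sigma x^-$.

Higher moments require a full reset law. For $\sigma>0$ we take $x^+$ to be $2\sigma$ times a Poisson variable of mean $x^-/(4\sigma)$. For $\sigma=0$ we take $x^+=x^-/2$. In both cases $Rx^j=2^{-j}x^j+\text{lower terms}$, so

$$
L_p=2^{-p}\langle e^{-p\gamma_x\tau_s}\rangle<1 .
$$

If $\gamma_x>0$, then $\beta=0$ and $\bar d=1$. Moments of every order therefore converge for every cell-cycle density with finite mean.

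If $\gamma_x=0$, then $\bar d=2$. Condition (N) holds, because $Rq$ has finitely many zeros for $q\ne0$ and $x(t_1^-)$ has no atoms. Hence the $p$th moment of a stable protein converges if and only if $\langle\tau_s^{p+1}\rangle<\infty$. For $\sigma=0$, formula (3.6) gives

$$
\overline{\langle x^p\rangle}=\sum_{j=0}^p\binom pj\pi_jk_x^{p-j}\frac{\langle\tau_s^{p-j+1}\rangle}{(p-j+1)\bar\tau},
$$

where $\pi_0=1$ and

$$
\pi_j=\frac1{2^j-1}\sum_{i<j}\binom ji\pi_ik_x^{j-i}\langle\tau_s^{j-i}\rangle .
$$

## 5. Timer-dependent and multi-mode TTSHS

### 5.1. Steady-state moments

First let $A$, $\hat a$, $J$, $\hat r$ be locally bounded measurable functions of the timer. Assume that the bound $\langle|x^+|\mid x^-\rangle\le C(1+|x^-|)$ is locally uniform in the timer. Write the flow as $x\mapsto\Phi(t)x+b(t)$, and put

$$
G=S\Phi,\qquad K=fJ\Phi,\qquad k=f\,(Jb+\hat r).
$$

Define $H$ as in (3.1).

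**Theorem 5.1.** *Suppose that $G$, $K$ and $k$ are integrable. Suppose also that $\tilde G(z)$ and $I-\tilde K(z)$ have no common nonzero null vector for any $z$ with $\operatorname{Re}z\ge0$. A robust steady-state mean exists if and only if (3.3) holds, $G(t)\to0$, $S(t)b(t)\to0$, and $\int_0^tSb$ converges. In that case*

$$
\overline{\langle x\rangle}=\frac1{\bar\tau}\Big(\int_0^\infty Sb+H(0)\int_0^\infty k\Big). \tag{5.1}
$$

*If $\int_0^\infty t\|K(t)\|\,dt<\infty$, every steady-state mean is robust.*

At admissible orders, the integrability assumptions become part of the conclusion, and the model can be much wider.

Let the state be $y=(i,x)\in Y=\{1,\dots,N\}\times E$, where the mode $i$ changes only at events. Write $y_s=y(t_s^+)$. The length of a cycle, the path during it and the next post-event state are drawn jointly, from a law that depends only on the state at the start of the cycle. Let $\mathcal P$ now consist of the functions on $Y$ that are polynomials in $x$ of degree at most $p$. We make two assumptions.

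**(A1)** From mode $i$, the cycle length and the next mode $i'$ have a joint density $f_{ii'}(t)$ that does not depend on $x$. The mean cycle lengths $\bar\tau_i$ are finite, and the stochastic matrix $(\int f_{ii'})$ is irreducible.

**(A2)** The formulas

$$
\mathcal G(t)q(y)=\langle q(y(t));\,t<t_1\rangle_y,\qquad
\int_0^r\mathcal K(t)q(y)\,dt=\langle q(y_1);\,t_1\le r\rangle_y
$$

define linear maps of $\mathcal P$ that do not raise degrees. Here $\mathcal G$ is measurable and locally bounded, $\mathcal G(t)\to I$ as $t\downarrow0$, and $\mathcal K$ is locally integrable.

For example, between events $x$ may solve

$$
dx=\big(\hat a_i(\tau)+A_i(\tau)x\big)dt+\sum_j\big(\hat c_{ij}(\tau)+B_{ij}(\tau)x\big)dw_j,
$$

with locally bounded coefficients and Brownian motions independent of the timing and the modes. It may also follow a polynomial process [13]. The resets may be those of Section 2, with coefficients that depend on the modes and, in a locally bounded way, on the timer.

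Condition (N) is now read with $y_s$ in place of $x(t_s^+)$. Condition (N′) becomes the following three requirements:

- $E=\mathbb R^n$.
- The path and the post-event state of a cycle are affine in the starting value $x$. Their random coefficients, the cycle length and the next mode have a joint law independent of $x$.
- There is no initial state, mode $i$ and hyperplane such that almost surely every $y_s$ in mode $i$ lies in that hyperplane.

When the integrals exist, put $L=\int_0^\infty\mathcal K$ and $\bar{\mathcal G}=\int_0^\infty\mathcal G$. Let $L_p$ be the diagonal block of $L$ in degree $p$. Consider the condition

$$
\int_0^\infty\big(\|\mathcal G(t)\|+\|\mathcal K(t)\|\big)\,dt<\infty\quad\text{and}\quad\rho(L_p)<1. \tag{5.2}
$$

**Theorem 5.2.** *Assume (A1) and (A2), with $p$ admissible.*

*(a) Suppose that (5.2) holds. There is a unique linear functional $\pi$ on $\mathcal P$ with $\pi L=\pi$ and $\pi(1)=1$. For all $q\in\mathcal P$ and $y\in Y$,*

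$$
\lim_{t\to\infty}\frac1t\int_0^t\langle q(y(l))\rangle_y\,dl=\frac{\pi(\bar{\mathcal G}q)}{\pi(\bar{\mathcal G}1)}. \tag{5.3}
$$

*The moments $\langle q(y(t))\rangle_y$ themselves converge for all $q$ and $y$ if and only if $\mathcal G(t)\to0$.*

*(b) Suppose that the system is nondegenerate and (5.2) fails. Then, from every initial state,*

$$
\frac1t\int_0^t\langle|x(l)|^p\rangle\,dl\to\infty .
$$

**Remark 2.** On $\mathbb R^n$, adding an independent nonsingular Gaussian vector at each reset makes (N) hold. It does not affect (5.2), because it multiplies $\mathcal K$ by an invertible map whose diagonal blocks are identities. So for any system on $\mathbb R^n$ satisfying (A1) and (A2) with $p$ even, (5.2) is exactly the condition for the time-averaged $p$th moment to stay bounded under such noise, however small.

### 5.2. Timer-dependent synthesis

In Section 4, let $\gamma_x=0$ and let the synthesis rate $k_x(\tau)>0$ be locally bounded. Then $b(t)=\int_0^tk_x$, and (N) holds as before. Moreover,

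$$
\|\mathcal G\|\asymp S(1+b)^p,\qquad\|\mathcal K\|\asymp f(1+b)^p,\qquad L_p=2^{-p}.
$$

Since $b$ is increasing, integrability of $fb^p$ implies $Sb^p\to0$. By Theorem 5.2, the $p$th moment converges if and only if

$$
\langle b(\tau)^p\rangle+\langle b(\tau_s)^p\rangle<\infty .
$$

For the rate proportional to $2^{\tau/\bar\tau}$ used in [1], this reads $\langle2^{p\tau_s/\bar\tau}\rangle<\infty$. For gamma-distributed cycles with squared coefficient of variation $CV^2$, it becomes $p\,CV^2\ln2<1$. For lognormal cycles it fails already at $p=1$.

## 6. Conclusion

Convergence of the mean in time is governed by a half-plane condition together with a tail condition. At admissible orders, positivity reduces the half-plane condition to a single spectral radius. For nondegenerate systems, both this condition and the tail conditions are necessary.

Some cases remain undecided. Theorem 3.1 omits exceptional systems, although Theorem 5.1 covers those with $\langle\|e^{A\tau}\|\rangle<\infty$ and $I-J$ invertible. We do not classify non-robust steady states in the case excluded in Theorem 3.1(a). For degenerate systems, the higher-order conditions are only sufficient.

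## Appendix A. Auxiliary lemmas

We use the half-line Paley–Wiener theorem [10, Ch. 2, Theorem 4.1]:

**(PW)** *If $\phi$ is an integrable matrix function on $[0,\infty)$ and $\det(I+\tilde\phi(z))\ne0$ for $\operatorname{Re}z\ge0$, then $I\delta_0+\phi$ has a convolution inverse $I\delta_0+\psi$ with $\psi$ integrable.*

Let $\mathcal B$ be the class of bounded integrable functions that tend to zero. Convolution with a finite measure preserves $\mathcal B$, and also preserves the class of bounded convergent functions. Let $U=\sum_{s\ge0}f^{*s}$ be the renewal measure.

**Lemma A.1.** *Let $h$ be measurable and locally bounded. Then $U*h$ converges if and only if $h\to0$ and $\int_0^th$ converges. The limit is then $\bar\tau^{-1}\int_0^\infty h$.*

*Proof.* Since $f$ is a density, $|\tilde f(z)|<1$ for $z\ne0$ with $\operatorname{Re}z\ge0$. Also $z\tilde S=1-\tilde f$ and $\tilde S(0)=\bar\tau$. Hence

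$$
\tilde S(z)\ne0\quad\text{for }\operatorname{Re}z\ge0. \tag{A.1}
$$

Apply (PW) to $1-\tilde f+\tilde S=(1+z)\tilde S$. Its reciprocal is the transform of a finite measure $\nu$ of mass $1/\bar\tau$, and $\nu$ has a finite convolution inverse.

Now $\tilde U=(1+1/z)\tilde\nu$. So $U*h=\nu*(h+Z)$, where $Z(t)=\int_0^th$. Thus $U*h$ converges if and only if $h+Z$ does. If $h+Z\to c$, then

$$
Z(t)=\int_0^te^{l-t}(h+Z)(l)\,dl\to c,
$$

and so $h\to0$. The converse and the value of the limit are immediate. ∎

**Lemma A.2.** *Let $B$ be a square matrix with $\int S(t)\|e^{Bt}\|\,dt<\infty$. Then $S(t)e^{Bt}\to0$ and $\int f(t)\|e^{Bt}\|\,dt<\infty$.*

*Proof.* For $t\ge1$ we have $\|e^{Bt}\|\le C\int_{t-1}^t\|e^{Bl}\|\,dl$. For the first claim, multiply by $S(t)$ and use $S(t)\le S(l)$. For the second, multiply by $f(t)$ and use Fubini's theorem. ∎

In the single-mode model, timer-dependent or not, $\langle x(t)\rangle=M(t)x(0)+g(t)$ with $M$ and $g$ locally bounded. Conditioning on the first event gives $M=G+M*K$ and $g=Sb+M*k+f*g$. Hence

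$$
M=G+M*K,\qquad g=U*(Sb+M*k). \tag{A.2}
$$

Since $E$ affinely spans $\mathbb R^n$, a steady-state mean exists if and only if $M\to0$ and $g$ converges.

**Lemma A.3.** *A steady-state mean is robust if and only if $M$ is integrable.*

*Proof.* Let $u$ be the density of $U-\delta_0$. A perturbation $\eta$ changes the mean by

$$
\int_0^tM(t-l)\eta(l)u(l)\,dl .
$$

Suppose this tends to zero for every continuous $\eta$ tending to zero. By the uniform boundedness principle, $\|M\|*u\le C$. Lemma A.1, applied to $\|M\|1_{[0,r]}$, then gives $\int_0^r\|M\|\le C\bar\tau$ for every $r$.

Conversely, if $M$ is integrable then $M\in\mathcal B$, and $\|M\|*u$ is bounded by Lemma A.1. Split the integral at $l=r$. The first part tends to zero as $t\to\infty$, and the second is at most $C\sup_{l\ge r}|\eta(l)|$. ∎

## Appendix B. Proofs of the results on the mean

### B.1. Proof of Theorem 5.1

Suppose that a steady-state mean exists, and that either $M$ or $tK(t)$ is integrable. Since $M\to0$, equation (A.2) gives $G\to0$ and

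$$
\tilde M(z)\big(I-\tilde K(z)\big)=\tilde G(z),\qquad\operatorname{Re}z>0 .
$$

Assume that $(I-\tilde K(z_0))v=0$ with $v\ne0$ and $\operatorname{Re}z_0\ge0$. Apply this identity to $v$ at $z=z_0+\varepsilon$, and let $\varepsilon\downarrow0$.

- If $M$ is integrable, then $\tilde M(z)$ stays bounded and $(I-\tilde K(z))v\to0$.
- If $tK(t)$ is integrable, then $(I-\tilde K(z))v=O(\varepsilon)$, while $M\to0$ gives $\tilde M(z)=o(1/\varepsilon)$.

In both cases $\tilde G(z_0)v=0$, contrary to the hypothesis. So (3.3) holds.

Now assume only (3.3) and $G\to0$. By (PW), $M\in\mathcal B$, and hence $M*k\in\mathcal B$. By (A.2) and Lemma A.1, $g$ converges if and only if $Sb\to0$ and $\int_0^tSb$ converges. The limit is (5.1), since $\int M=H(0)$. Lemma A.3 now gives both the equivalence and the last assertion. ∎

### B.2. Proof of Theorem 3.1

Since $e^{\bar At}=\begin{pmatrix}e^{At}&b(t)\\0&1\end{pmatrix}$, Lemma A.2 shows that (i) implies

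$$
G,\ Sb\in\mathcal B,\qquad K,\ k\in L^1. \tag{B.1}
$$

**Statement (b).** We first check that there is no common null vector.

If $\alpha\le0$, the eigenvalues of $\tilde G(z)$ are the numbers $\tilde S(z-\lambda)$, with $\lambda$ an eigenvalue of $A$. They are nonzero by (A.1). This argument only needs $G$ to be integrable.

For any $\alpha$, integration by parts gives

$$
I-\tilde K(z)=I-J+J(zI-A)\tilde G(z).
$$

So a common null vector satisfies $Jv=v$, which is impossible if $I-J$ is invertible.

If (3.3) holds, $H$ is continuous on the closed half-plane. It tends to zero at infinity by the Riemann–Lebesgue lemma, so it is bounded. Conversely, suppose that $H$ is bounded and $(I-\tilde K(z_0))v=0$. Letting $z\to z_0$ in $H(I-\tilde K)v=\tilde Gv$ gives $\tilde G(z_0)v=0$, so $v=0$. This proves (b).

A non-exceptional system falls into one of three cases.

**Case 1: $\alpha>\kappa$.** Here (i) fails, so it suffices to prove (c). Suppose that $M$ is bounded. Then $\tilde M$ is holomorphic on $\operatorname{Re}z>0$.

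Choose a unit vector $v$ with $Av=\lambda v$ and $\operatorname{Re}\lambda=\alpha$. For large $\operatorname{Re}w$, (A.2) gives

$$
\tilde M(w+\lambda)\big(v-\tilde f(w)Jv\big)=\tilde S(w)v .
$$

Substitute $\tilde f=1-w\tilde S$ and multiply by $v^*$ to obtain

$$
\tilde S(w)=\frac{v^*\tilde M(w+\lambda)(I-J)v}{1-w\,v^*\tilde M(w+\lambda)Jv}.
$$

The numerator and denominator are holomorphic on $\operatorname{Re}w>-\alpha$, and the denominator equals $1$ at $w=0$. Thus $\tilde f$ continues meromorphically to that half-plane. The system would then be exceptional, a contradiction.

**Case 2: $\alpha\le0$.** Sufficiency and (3.2) follow from (B.1), statement (b) and Theorem 5.1.

If $\alpha<0$, then $b$ is bounded, (i) holds and $tK(t)$ is integrable. Theorem 5.1 gives necessity and (a).

Let $\alpha=0$. Let $d$ be the size of the largest Jordan block of $A$ on the imaginary axis, and put $\omega(t)=(1+t)^{d-1}$. The Jordan form shows that

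$$
\|e^{At}\|\asymp\omega(t),\qquad b(t)=c\,t^d+O(\omega(t)) \tag{B.2}
$$

for some vector $c$.

We claim that robustness forces $G$ to be integrable. By Lemma A.3, $M$ is integrable. So $G=M-M*K$ gives

$$
\int_0^tS\omega\le C+C\int_0^tf\omega\le2C+C\int_0^tS\omega' .
$$

Since $\omega'/\omega\to0$, the last term is at most a constant plus $\frac12\int_0^tS\omega$. This proves the claim.

Now suppose that $G$ is integrable and a steady-state mean exists. By (B.2), $\langle\tau_s^d\rangle<\infty$, so $tK(t)$ and $k$ are integrable. Theorem 5.1 shows that the steady state is robust, that (3.3) holds, and that $\int_0^tSb$ converges.

By (B.2), the last fact means that $c=0$ or $\int S(t)t^d\,dt<\infty$. In both cases $Sb$ is integrable. This proves (i) and (ii). It also proves (a), since $G$ is integrable whenever $\kappa>0$.

**Case 3: $0<\alpha<\kappa$.** Here (i) holds, $G$ decays exponentially, and $e^{\varepsilon t}K(t)$ is integrable for some $\varepsilon>0$. So $H$ is meromorphic on $\operatorname{Re}z>-\varepsilon$, and it tends to zero at infinity in the closed right half-plane. Thus (ii) says that $H$ has no pole with $\operatorname{Re}z\ge0$.

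If a steady-state mean exists, then $M\to0$. Hence $H=\tilde M$ is holomorphic on $\operatorname{Re}z>0$, and $H(z)=o(1/\operatorname{Re}z)$ as $\operatorname{Re}z\downarrow0$. This excludes poles on the imaginary axis and proves (ii).

Conversely, assume (ii). Put $\chi=\det(I-\tilde K)$, which has finitely many zeros in $\operatorname{Re}z\ge0$. The matrix $\chi H=\tilde G\operatorname{adj}(I-\tilde K)$ vanishes at each of them to at least the same order.

We remove these zeros one at a time. Suppose that $c+\tilde\phi$ vanishes at $z_0$, where $\operatorname{Re}z_0\ge0$ and $\phi$ has an exponential moment. Then

$$
\frac{z+1}{z-z_0}\big(c+\tilde\phi\big)=c+\tilde\phi+(1+z_0)\tilde\phi_1,
\qquad
\phi_1(t)=-\int_t^\infty e^{z_0(t-l)}\phi(l)\,dl,
$$

and $\phi_1$ decays exponentially. Apply this to both $\chi$ and $\chi H$, once for each zero of $\chi$ counted with multiplicity. We obtain

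$$
H=\frac{\tilde\psi_1}{1+\tilde\psi_2},
$$

where $\psi_1\in\mathcal B$, $\psi_2$ is integrable, and the denominator has no zero in $\operatorname{Re}z\ge0$.

By (PW), $M$ agrees almost everywhere with a member of $\mathcal B$. Since $M=G+M*K$ is continuous, $M\in\mathcal B$. Now (A.2), (B.1) and Lemma A.1 give convergence and (3.2). Lemma A.3 gives robustness, which also proves (a) in this case. ∎

### B.3. Proof of Corollary 3.2

If $e^{At}$ is bounded, then $\alpha\le0$ and $\mathbb R^n=\ker A\oplus\operatorname{range}A$. Moreover $b(t)=t\hat a_0+O(1)$, where $\hat a_0$ is the component of $\hat a$ in $\ker A$. Since $\langle\tau\rangle=\langle\tau_s^2\rangle/(2\bar\tau)$, condition (i) holds exactly when $\hat a_0=0$ or $\langle\tau_s^2\rangle<\infty$. Apply Theorem 3.1 with (a) and (b). ∎

## Appendix C. Proofs of the results on higher moments

### C.1. Preparation

Put $W=1+V$, and give $\mathcal P$ the norm $\|q\|=\sup_Y|q|/W$. Let $\mathcal C$ be the closed cone of nonnegative members of $\mathcal P$. A positive operator $B$ satisfies $\|B\|=\|BW\|$, and a positive functional $\lambda$ satisfies $\|\lambda\|=\lambda(W)$.

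The operators $\mathcal G(t)$ are positive. So are the $\mathcal K(t)$ for almost every $t$, by Lebesgue differentiation.

The series $\mathcal U=\sum_{s\ge0}\mathcal K^{*s}$ is a locally finite operator-valued measure, because $\int_0^re^{-\theta t}\|\mathcal K(t)\|\,dt<1$ for large $\theta$. Summing over the number of events gives

$$
\langle q(y(t))\rangle_y=\mathcal M(t)q(y),\qquad\mathcal M=\mathcal U*\mathcal G. \tag{C.1}
$$

Grade $\mathcal P$ by degree in $x$. All these operators are block triangular, and a subscript $j$ denotes the diagonal block in degree $j$.

**Lemma C.1.** *Suppose that $\mathcal K$ is integrable, $\operatorname{Re}z\ge0$ and $1\le j\le p$. If $\tilde{\mathcal K}_j(z)q=\zeta q$, then there is a constant $c$ such that*

$$
|\zeta|^s|q|\le c\,(L_p^sV)^{j/p}\quad\text{on }Y,\text{ for all }s\ge0. \tag{C.2}
$$

*Proof.* Choose $c$ with $|q|\le cV^{j/p}$. By Jensen's inequality,

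$$
|\tilde{\mathcal K}(z)^sq(y)|=\big|\langle e^{-zt_s}q(y_s)\rangle_y\big|\le c\,\big(L^sV(y)\big)^{j/p}.
$$

Put $y=(i,mx)$, divide by $m^j$, and let the integer $m$ tend to infinity. Only the leading terms survive, and they give (C.2). ∎

Under (N), put $\mathcal C'=\mathcal C$. Under (N′), take $V=|x|^p$, and let $\mathcal C'$ consist of the members of $\mathcal C$ that are convex in $x$.

In both cases $\mathcal C'$ is a closed cone that contains $W$. It is preserved by $\mathcal G(t)$ and by almost every $\mathcal K(t)$. Moreover,

$$
\text{for all }y\in Y\text{ and }q\in\mathcal C'\setminus\{0\},\text{ there is }s\ge0\text{ with }\langle q(y_s)\rangle_y>0. \tag{C.3}
$$

Under (N′), this holds because the zero set of a nonzero, nonnegative, convex polynomial is convex with empty interior, and so lies in a hyperplane.

Write $L^{(r)}=\int_0^r\mathcal K$.

**Lemma C.2.** *Let the system be nondegenerate. Let $\lambda$ be a positive functional with $\lambda(1)>0$ and $\lambda(L^{(r)}q)\le\lambda(q)$ for all $r>0$ and $q\in\mathcal C$. Then there is $c>0$ with $\lambda(q)\ge c\|q\|$ on $\mathcal C'$.*

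*Proof.* Let $\Gamma$ be the closure of the set of functionals $q\mapsto q(y)/W(y)$, $y\in Y$. It is compact, and so is its convex hull.

That hull contains $\lambda/\lambda(W)$. Otherwise, separation would give $q$ and $c_0$ with $q\ge c_0W$ on $Y$ and $\lambda(q-c_0W)<0$, contradicting positivity.

So $\lambda$ is a finite positive combination of elements of $\Gamma$. Since $\lambda(1)>0$, one of these elements is positive at the constant function $1$. That element is a limit of normalized evaluations at points where $W$ stays bounded. As $Y$ is closed, it is the normalized evaluation at some $y\in Y$. Hence $\lambda(q)\ge c_1q(y)$ on $\mathcal C$, for some $c_1>0$.

For $q\in\mathcal C$ and every $s$,

$$
\lambda(q)\ge\lambda\big((L^{(r)})^sq\big)\ge c_1(L^{(r)})^sq(y).
$$

As $r\to\infty$, the right side increases to $c_1\langle q(y_s)\rangle_y$. By (C.3), $\lambda$ is strictly positive on $\mathcal C'\setminus\{0\}$. Compactness of the unit sphere finishes the proof. ∎

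### C.2. Proof of Theorem 5.2(a)

Since $L_p^sV\to0$, Lemma C.1 gives $\rho(\tilde{\mathcal K}_j(z))<1$ for $1\le j\le p$ and $\operatorname{Re}z\ge0$.

The block of degree zero is $(\tilde f_{ii'}(z))$. For $z\ne0$, its absolute row sums are less than one, because the $f_{ii'}$ are densities. At $z=0$ it is an irreducible stochastic matrix.

It follows that $I-\tilde{\mathcal K}(z)$ is invertible for $z\ne0$ in the closed half-plane. It also follows that $1$ is an algebraically simple eigenvalue of $L$, with the constant function as eigenvector. This gives the existence and uniqueness of $\pi$.

In degree zero, $\pi$ is the stationary law of the mode chain. So $\tau_*:=\pi(\bar{\mathcal G}1)$ is an average of the $\bar\tau_i$, and is positive.

Define $\Pi q=\pi(q)1$ and

$$
D(z)=I-\tilde{\mathcal K}(z)+\tilde{\mathcal G}(z)\Pi .
$$

We have $(I-\tilde{\mathcal K}(z))1=z\tilde{\mathcal G}(z)1$. Therefore

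$$
D(z)=\big(I-\tilde{\mathcal K}(z)\big)(I+\Pi/z),\qquad z\ne0,
$$

and both factors are invertible when $\operatorname{Re}z\ge0$.

At $z=0$ we have $\pi D(0)=\tau_*\pi$. So $D(0)q=0$ implies $\pi(q)=0$, then $Lq=q$, and finally $q=0$.

By (PW), $D^{-1}=\tilde\nu$ for a finite measure $\nu$ with a finite convolution inverse. Then $\tilde{\mathcal U}=(I+\Pi/z)\tilde\nu$, and (C.1) becomes

$$
\mathcal M(t)=(\nu*\mathcal G)(t)+\Pi\int_0^t\nu*\mathcal G .
$$

The first term is integrable. The second converges to $\Pi D(0)^{-1}\bar{\mathcal G}=\Pi\bar{\mathcal G}/\tau_*$. This proves (5.3).

Finally, $\mathcal M(t)$ converges if and only if the integrable function $\nu*\mathcal G$ tends to zero. Since $\nu$ has a finite inverse, this is equivalent to $\mathcal G\to0$. ∎

### C.3. Proof of Theorem 5.2(b)

Suppose that the time average does not tend to infinity from some $y$. Then there are $r_m\to\infty$ and $C$ with

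$$
\int_0^{3r_m}\mathcal M(l)W(y)\,dl\le Cr_m .
$$

We prove (5.2) in three steps.

**Step 1: a subinvariant functional.** By (C.1) and positivity,

$$
\mathcal U[0,2r_m]\Big(\int_0^r\mathcal G(l)W\,dl\Big)(y)\le Cr_m\qquad(r\le r_m). \tag{C.4}
$$

Since $\mathcal G(l)\to I$ as $l\downarrow0$, we have $\mathcal G(l)W\ge W/2$ for small $l$. Hence, for large $m$,

$$
\mathcal U[0,2r_m]W(y)\le C'r_m. \tag{C.5}
$$

In the other direction, $\mathcal M(l)1=1$ and $\int_0^\infty\mathcal G(l)1\,dl\le\tau_{\max}:=\max_i\bar\tau_i$. These give $\mathcal U[0,t]1(y)\ge t/\tau_{\max}$.

Define positive functionals by

$$
\lambda_m(q)=\frac1{r_m}\int\Big(1-\frac l{r_m}\Big)_+\mathcal U(dl)q(y).
$$

The preceding bounds give $\lambda_m(W)\le C'$ and $\lambda_m(1)\ge1/(4\tau_{\max})$.

For $0\le u\le r\le r_m$,

$$
\Big(1-\frac l{r_m}\Big)_+\le\Big(1-\frac{l+u}{r_m}\Big)_++\frac r{r_m}1_{\{l+u\le2r_m\}} .
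$$

Integrate this against $\mathcal U(dl)\mathcal K(u)q(y)\,du$ with $q\in\mathcal C$. Using $\mathcal U*\mathcal K\le\mathcal U$ and (C.5), we get

$$
\lambda_m(L^{(r)}q)\le\lambda_m(q)+\frac{C'r\|q\|}{r_m}.
$$

Thus any limit point $\lambda$ of $(\lambda_m)$ satisfies the hypotheses of Lemma C.2. By (C.4), it also satisfies $\lambda(\int_0^r\mathcal G(l)W\,dl)\le C$ for all $r$.

**Step 2: integrability.** Lemma C.2 gives, for all $r$,

$$
c\int_0^r\|\mathcal G\|\le\int_0^r\lambda(\mathcal G(l)W)\,dl\le C,
\qquad
c\int_0^r\|\mathcal K\|\le\lambda(L^{(r)}W)\le\lambda(W).
$$

So $\mathcal G$ and $\mathcal K$ are integrable. Likewise $c\|L^s\|\le\lambda(L^sW)\le\lambda(W)$, so the powers of $L$ are bounded.

**Step 3: the spectral radius is below one.** Since $L$ is power-bounded on a finite-dimensional space, the limit

$$
P=\lim_{m\to\infty}\frac1m\sum_{s<m}L^s
$$

exists. It is positive, preserves $\mathcal C'$, and satisfies $PL=P=P^2$ and $P1=1$.

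Put $h=PW$, and choose points $y^{(m)}$ with $h(y^{(m)})\to\inf h$. The positive functionals $q\mapsto Pq(y^{(m)})$ are $L$-invariant. They take the value $1$ at the constant function $1$, and the value $h(y^{(m)})$ at both $W$ and $h$. In particular, they are bounded.

Any limit point $\lambda'$ satisfies the hypotheses of Lemma C.2, and $\lambda'(h-\inf h)=0$. Since $h-\inf h\in\mathcal C'$, the lemma shows that $h$ is constant. Its part of degree $p$ therefore vanishes:

$$
\frac1m\sum_{s<m}L_p^sV\to0 .
$$

Suppose that $L_pq=\zeta q$ with $|\zeta|\ge1$. Average (C.2) over $s<m$, with $j=p$ and $z=0$, and let $m\to\infty$. This gives $q=0$. Hence $\rho(L_p)<1$, and (5.2) holds. ∎

### C.4. Proof of Theorem 3.3

Here $\mathcal G(t)=S(t)F_t$ and $\mathcal K(t)=f(t)F_tR$, so (A1) and (A2) hold. We have

$$
\|F_t\|\asymp\|e^{\bar At}\|^p\asymp(1+t)^{p(\bar d-1)}e^{p\beta t}.
$$

For the lower bound in the first relation, note that $F_t1=1$. Also, the $p$th powers of the entries of $e^{At}$ and $b(t)$ occur among the coefficients of the polynomials $F_tx_i^p$.

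Since $\int_0^\infty S\phi=\langle\int_0^{\tau_s}\phi\rangle$ for $\phi\ge0$, condition (3.5) is equivalent to integrability of $\mathcal G$. The family $F_t$ is a matrix semigroup. So by Lemma A.2, integrability of $\mathcal G$ implies both that $\mathcal K$ is integrable and that $\mathcal G\to0$.

Statement 3 is therefore equivalent to (5.2). Theorem 5.2(a) gives $3\Rightarrow1$ and (3.6). The bound $|x|^p\le V$ gives $1\Rightarrow2$. Theorem 5.2(b) gives $2\Rightarrow3$. ∎
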